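# Exact computation of context tree estimates of unrestricted depth in sublinear time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the time needed to compute a penalized maximum likelihood (PML) context tree estimate, such as the BIC estimate, when the depth of the candidate trees is not limited. Known algorithms take time linear in the length $n$ of the input. We assume a fixed alphabet, an input packed into words of $\Theta(\log n)$ bits, and unit-cost arithmetic on log-likelihoods, and we obtain two faster algorithms: 1) A deterministic algorithm finds the estimate for penalty $f(n)$ in time $O(n/f(n)+n/\sqrt{\log n})$ on every input. 2) For penalties of order $\log n$, a randomized algorithm finds the exact estimate with high probability on every input. With high probability it takes time $O(n/\log n)$ whenever the estimate for a slightly smaller penalty has at most $n^{1-\delta}$ leaves, for a fixed $\delta>0$. This time is optimal, and it is attained on samples of every tree model with at most $n^{1-\delta}$ leaves, whatever its depth.

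## I. INTRODUCTION

The cost of computing a context tree estimate depends on how much of the infinite tree of contexts has to be examined. A tree model [1] predicts each symbol from a suffix of the past, and a PML estimator selects the tree that minimizes the negative log-likelihood plus a penalty per leaf. The best known example, the Bayesian Information Criterion (BIC), is strongly consistent when the depth is limited to $o(\log n)$ [2] and, for finite trees, when it is not limited at all [3]. Suffix trees solve the unrestricted minimization in time $O(n)$, both for BIC [3] and for the description length based on the Krichevsky–Trofimov (KT) assignment [4]. The Burrows–Wheeler transform (BWT) has also been used to fit tree models in linear time [5] and in little memory [6]. These methods spend at least one step per symbol, although the input occupies only $O(n/\log n)$ machine words.

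One way to save work is to know beforehand where the estimate can lie. For Markov order estimators, a bound on the order allows the suffix tree to be truncated [7]. With this application among their motivations, Martín and Seroussi [8] proved that estimated context trees have depth at most $n^{1/2+o(1)}$, and that this depth is attained. Their lower bound limits what truncation can achieve. In a random sequence all repeats have logarithmic length with high probability, so a cut at depth $n^{1/2}$ removes no branching node.

In this paper we bound the number of contexts that must be examined, instead of their length. We show that a constant number of them per $f(n)$ units of minimum cost suffices. Together with the BWT construction of Kempa and Kociumaka [9], this gives time $o(n)$ for every penalty that tends to infinity, and $O(n/\sqrt{\log n})$ for BIC. The latter bound was recently obtained for the LZ77 parsing [10]. We know of no earlier sublinear-time algorithm for the unrestricted estimation problem.

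Our main result removes the BWT from the computation. We prove that a suitably weighted random sample of the positions locates the BIC tree up to small subtrees at its leaves. Exact counts are then needed only near the tree found from the sample. Unless the estimate for a slightly smaller penalty has $n^{1-o(1)}$ leaves, the exact BIC tree is obtained in time proportional to that of reading the input.

Several ingredients come from elsewhere. Passing a residual budget down a search is standard in branch-and-bound methods for decision trees [11]. Sampling in proportion to loss follows the idea of sensitivity sampling [12]. Our counting index is a version of the evenly spaced suffix index of [13], and our sorting keys are adapted from [9].

Section II fixes the notation and the model of computation, and Section III states the results. Section IV presents the deterministic algorithm, Section V the sampling inequality, and Section VI the randomized algorithm. Section VII treats random inputs and the lower bound.

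## II. CONTEXT TREE ESTIMATES AND THEIR COMPUTATION

Let $A$ be an alphabet of fixed size $\alpha\ge2$, let $x=x_1\cdots x_n\in A^n$, and write $\lambda$ for the empty string. Logarithms are natural. Each string $u$ is a *node*, with children $bu$, $b\in A$. A position $t$ *belongs to* $u$ if $u$ is a suffix of $x_1\cdots x_{t-1}$, and it *emits* $x_t$. Let $n_u$ be the number of positions of $u$ and $n_u(a)$ the number of those that emit $a$. Thus $n_u(a)$ counts the occurrences of $ua$ in $x$. We set $\hat p_u(a)=n_u(a)/n_u$ and

$$E(u)=\sum_{a\in A}n_u(a)\log\frac{n_u}{n_u(a)},$$

omitting terms with $n_u(a)=0$. To *inspect* $u$ is to obtain its counts.

A *subtree at* $v$ is a finite full $\alpha$-ary tree $S$ with root $v$. Its internal nodes are its *splits*, and their number is $\sigma(S)$. Its *gain* is

$$G(S)=E(v)-\sum_{s\text{ leaf of }S}E(s)\ \ge 0 .$$

A *context tree* $T$ is a subtree at $\lambda$, and $S_T$ is its set of leaves. As in [8], a position whose whole past is an internal node of $T$ has a state of its own, and so contributes nothing to the maximized log-likelihood. The maximum likelihood probability $\hat P_T(x)$ therefore satisfies $-\log\hat P_T(x)=E(T)$, where $E(T)=\sum_{s\in S_T}E(s)$. For a penalty $f=f(n)>0$, the cost of $T$ is

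$$C_T(x)=E(T)+f|S_T|=E(T)+g\,\sigma(T)+f,\qquad g=(\alpha-1)f. \tag{1}$$

We call $g$ the *split cost*. BIC is the case $f=\frac{\alpha-1}{2}\log n$.

Define $V(u)=0$ if $n_u=0$, and otherwise

$$V(u)=\min\Big\{E(u),\ g+\sum_{b\in A}V(bu)\Big\}. \tag{2}$$

The minimum of (1) is $C^*=V(\lambda)+f$. The *estimate* $\hat T_f$ is the smallest minimizer. It is grown from the root by splitting a node $u$ exactly when $V(u)<E(u)$.

We use a random access machine with words of $\Theta(\log n)$ bits, and $x$ is given in $O(n/\log n)$ words. Logarithms, arithmetic operations and comparisons on costs count as one step each. The linear-time algorithms need the same convention in order to be exact. Drawing a geometric random variable also counts as one step (see [14] for an implementation).

## III. MAIN RESULTS

Our first theorem bounds the work by the minimum cost itself. The BWT of $x$ lists, for the suffixes of $x$ in lexicographic order, the symbol preceding each one; an end marker is used as usual.

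**Theorem 1.** For every $x\in A^n$ and $f>0$, a deterministic search finds $\hat T_f$ after inspecting at most $2C^*/f$ nodes. Moreover:

(a) $\hat T_f$ can be computed from $x$ in time $O(n/f+n/\sqrt{\log n})$, using $O(n/f+n/\log n)$ words.

(b) If the BWT of $x$ is given as a list of $r$ runs of equal symbols, $\hat T_f$ can be computed in time $O\big(r+\sqrt{rn(\log n)/f}\,\log r\big)$.

For BIC, part (a) gives time $O(n/\sqrt{\log n})$ with $O(n)$ bits of memory, and part (b) gives time $O(\sqrt{rn}\log r)$. The extremal sequences of [8] have $r=3$ and BIC trees of depth $\Omega(\sqrt n)$, so on them the time in (b) is proportional to the size of the output.

In the remaining theorems we fix constants $0<c_1\le c_2$ and $0<\varepsilon<1$, and assume that

$$c_1\log n\le f\le c_2\log n \tag{3}$$

and that $n$ is sufficiently large. We write $K=K(x)$ for the number of leaves of $\hat T_{(1-\varepsilon)f}$. Implied constants may depend on $\alpha,c_1,c_2,\varepsilon$, and on $\delta$ where it appears.

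**Theorem 2.** Assume (3). There is a randomized algorithm, which is not given $K$, with the following property. For every $x\in A^n$, with probability at least $1-1/n$, it outputs $\hat T_f$ in time

$$O\!\left(\frac{n}{\max\{\log(n/K),\ \sqrt{\log n}\,\}}\right). \tag{4}$$

In particular, the time is $O(n/\log n)$ if $K\le n^{1-\delta}$ for a fixed $\delta>0$.

The value of $K$ affects only the running time. Correctness requires no assumption on $x$. The next theorem shows that the condition on $K$ is mild.

**Theorem 3.** Assume (3) and fix $\delta>0$. Let $x$ be generated by a tree model with at most $n^{1-\delta}$ leaves, of any depth and with any parameters. With probability at least $1-2/n$, the algorithm of Theorem 2 outputs $\hat T_f$ in time $O(n/\log n)$.

This time cannot be improved, even for inputs with bounded $K$.

**Theorem 4.** Assume (3). There is a constant $K_0$ for which the following holds. If a randomized algorithm outputs $\hat T_f$ within $t$ steps with probability at least $2/3$ on every $x$ with $K\le K_0$, then $t=\Omega(n/\log n)$.

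We do not obtain time $O(n/\log n)$ when $K=n^{1-o(1)}$. Nor do we obtain a sublinear worst-case bound for the KT-based estimator of [8], whose tree description charges only a constant per split.

## IV. A BUDGETED SEARCH

For a node $u$ and a budget $B\in[0,\infty]$, define $\mathrm{Search}(u,B)$ as follows.

1. Inspect $u$ and set $B'=\min\{B,E(u)\}$. If $B'\le g$, return $B'$.
2. Otherwise *expand* $u$. Set $c=g$ and, for each $b\in A$ in turn, add $\mathrm{Search}(bu,B'-c)$ to $c$.
3. Mark $u$ if $c<B'$, and return $c$.

**Lemma 1.** The call returns $\min\{B,V(u)\}$, and it expands at most $\min\{B,V(u)\}/g$ nodes. After $\mathrm{Search}(\lambda,\infty)$, the splits of $\hat T_f$ are the marked nodes whose ancestors are all marked.

*Proof.* We use induction upward from the nodes without positions. If the call ends in Step 1, it expands nothing and its value is correct by (2). Otherwise, processing the child $bu$ replaces $c$ by $\min\{B',c+V(bu)\}$. The final value is thus

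$$\min\Big\{B',\,g+\sum_bV(bu)\Big\}=\min\{B,V(u)\}.$$

This value also equals $g$ plus the values returned by the children. By induction, it is at least $g$ times the number of expansions.

For the last claim, suppose that $B>V(u)$, as holds at the root. If $V(u)=E(u)$, the call returns $B'$ and $u$ is not marked. If $V(u)<E(u)$, then $B'>V(u)=g+\sum_bV(bu)$. In this case $u$ is expanded and marked, and each child $bu$ receives a budget larger than $V(bu)$. The claim follows by descending from the root. ∎

*Proof of Theorem 1.* Each expansion causes $\alpha$ inspections. The total is at most $1+\alpha V(\lambda)/g\le 2C^*/f$, and $C^*\le n\log\alpha+f$.

(a) The packed BWT of a packed string over a fixed alphabet can be built deterministically in time $O(n/\sqrt{\log n})$ and $O(n/\log n)$ words [9]. A *rank query* asks for the number of occurrences of a symbol in a prefix of the BWT. By storing counts every $\Theta(\log n)$ symbols and using a lookup table within blocks, we answer these queries in constant time after $O(n/\log n)$ preprocessing.

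For an inspected node $u$ we keep, for each $a$, the interval of sorted suffixes that begin with $ua$. Its length is $n_u(a)$. Backward search [15] obtains the interval of $bua$ from that of $ua$ with two rank queries. Each inspection therefore takes constant time and space.

(b) After $O(r)$ preprocessing, a rank query takes time $O(\log r)$ by binary search over the runs. It remains to bound $V(\lambda)$.

Let $P_d$ be the number of distinct substrings of $x$ of length $d$, and $R_d$ the number of nodes $u$ of that length with $E(u)>0$. All but at most one of these substrings extend to the right, and $R_d$ of them do so in at least two ways. Hence $P_{d+1}\ge P_d-1+R_d$. The left extensions of these substrings are read from disjoint intervals of the BWT, which together contain at most $r-1$ boundaries between runs. Hence $P_{d+1}\le P_d+r-1$, and $R_d\le r$.

Split every node of length less than $D$ with $E(u)>0$. The resulting tree $T$ has at most $rD$ splits, and $E(T)=\sum_{|u|=D}E(u)$. Let $X_1,X_2,\ldots$ be the periodic repetition of $x$, started at a uniformly random offset. This process is stationary, and $E(u)$ is nondecreasing in the counts, so

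$$E(T)\le nH(X_{D+1}\mid X_1,\dots,X_D)\le\frac{nH(X_1,\dots,X_{D+1})}{D+1}\le\frac{n\log n}{D+1}.$$

Taking $D=\lfloor\sqrt{n\log n/(gr)}\rfloor$ gives $V(\lambda)\le2\sqrt{grn\log n}$. Part (b) follows from Lemma 1. ∎

## V. ESTIMATING GAINS FROM A SAMPLE

Suppose that each position $t$ is sampled independently with a probability $\pi_t>0$, its *rate*, and receives weight $1/\pi_t$ if sampled. Replacing counts by sums of weights defines $\tilde E(u)$ and $\tilde G(S)\ge0$.

Equal rates of order $1/\log n$ would not serve. A few occurrences of a rare symbol can produce a gain of order $\log n$, and such a sample would usually miss them. We therefore give rare symbols higher rates. Fix $0<\eta\le1$ and an integer $\ell\ge1$, and let

$$\rho=\frac{10}{\eta^2g}\Big(4\alpha^2+\frac{5\log n}{\ell}\Big). \tag{5}$$

A node $v$ with $n_v>0$ is *covered* if each of its positions satisfies

$$\pi_t\ge\min\big\{1,\ \rho\,\big(1-\log\hat p_v(x_t)\big)\big\}.$$

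Let $\psi(p,q)=p\log(p/q)-p+q\ge0$, with $\psi(0,q)=q$ for $q\geq 0$.

**Lemma 2.** Let $N,\mu>0$, $W\ge0$ and $h\ge\max\{1,\,1+\log(N/\mu)\}$. Then

$$|\psi(W,\mu)-\psi(N,\mu)|\le\eta\,\psi(N,\mu)+(1+2h/\eta)\,\psi(W,N).$$

*Proof.* Put $z=\log(N/\mu)$, $\kappa=\eta/(2h)$ and $\varphi(y)=e^y-1-y$. Then $\psi(N,\mu)=N\varphi(-z)$, and

$$\psi(W,\mu)-\psi(N,\mu)=\psi(W,N)+(W-N)z. \tag{6}$$

We claim that $\varphi(\pm\kappa z)\le\eta\kappa\,\varphi(-z)$. If $z\le0$, the power series of $\varphi$ gives $\varphi(\pm\kappa z)\le\kappa^2\varphi(-z)$, and $\kappa\le\eta$. If $z>0$, then $\kappa z\le1$, so $\varphi(\pm\kappa z)\le\kappa^2z^2$. The inequality $e^{-z}\ge(2-z)/(2+z)$ gives $\varphi(-z)\ge z^2/(2+z)\ge z^2/(2h)$, and the claim follows.

For every real $y$ we have $(W-N)y\le\psi(W,N)+N\varphi(y)$, since the difference between the two sides is $\psi(W,Ne^y)$. Taking $y=\pm\kappa z$ gives

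$$|(W-N)z|\le\psi(W,N)/\kappa+\eta\,\psi(N,\mu).$$

Substitution in (6) completes the proof. ∎

**Lemma 3.** With probability at least $1-n^{-3}$, every subtree $S$ at a covered node with $\sigma(S)\ge\ell$ satisfies

$$|\tilde G(S)-G(S)|\le\eta\,\big(G(S)+g\,\sigma(S)\big). \tag{7}$$

*Proof.* Fix a covered node $v$ and a subtree $S$ at $v$ with $k\ge\ell$ splits. Partition the positions of $v$ into *cells*: one for each leaf, and a singleton for each position whose whole past is a split of $S$. There are at most $2\alpha k$ cells. Discard empty cells and symbols not emitted in $v$.

Let $N_{sa}$ be the number of positions of cell $s$ that emit $a$, and let $W_{sa}$ be their sampled weight. A dot will denote summation over an index. Put $\mu_{sa}=N_{s\cdot}\,\hat p_v(a)$. Expanding the logarithms gives

$$G(S)=\sum_{s,a}\psi(N_{sa},\mu_{sa}) \tag{8}$$

and

$$\tilde G(S)=\sum_{s,a}\psi(W_{sa},\mu_{sa})-\sum_s\psi(W_{s\cdot},N_{s\cdot})-\sum_a\psi(W_{\cdot a},N_{\cdot a})+\psi(W_{\cdot\cdot},N_{\cdot\cdot}).$$

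By the log-sum inequality, each of the last three terms, taken without its sign, lies between $0$ and $\sum_{s,a}\psi(W_{sa},N_{sa})$.

Let $h_a=1-\log\hat p_v(a)$. Since $N_{sa}/\mu_{sa}\le1/\hat p_v(a)$, Lemma 2 applies with $h=h_a$ to every pair with $N_{sa}>0$. The other pairs have $W_{sa}=N_{sa}=0$. Therefore

$$|\tilde G(S)-G(S)|\le\eta\,G(S)+\frac5\eta\,\Delta,\qquad\Delta=\sum_{s,a}h_a\,\psi(W_{sa},N_{sa}). \tag{9}$$

The terms of $\Delta$ are independent. If $\rho h_a\ge1$, all the rates involved equal one and the term vanishes. Otherwise $Y=\rho h_aW_{sa}$ is a sum of independent variables with values in $[0,1]$, because $v$ is covered. By homogeneity, $\rho h_a\psi(W_{sa},N_{sa})=\psi(Y,\mathbb EY)$.

The Chernoff bounds for the two tails of $Y$ give $\Pr\{\psi(Y,\mathbb EY)\ge y\}\le2e^{-y}$. Integrating, we get $\mathbb E\,e^{\psi(Y,\mathbb EY)/2}\le3$. Thus $\mathbb E\,e^{\rho\Delta/2}\le3^{2\alpha^2k}$, and Markov's inequality with (5) yields

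$$\Pr\{\Delta>\eta^2gk/5\}\le3^{2\alpha^2k}\,e^{-4\alpha^2k}\,n^{-5}.$$

Outside this event, (9) implies (7).

At most $n^2$ nodes have positions, and each has at most $2^{\alpha k}$ subtrees with $k$ splits. Since $2^\alpha3^{2\alpha^2}e^{-4\alpha^2}<1/2$, the union bound over all of them and all $k\geq\ell$ is at most $n^{-3}$. ∎

## VI. THE RANDOMIZED ALGORITHM

### A. Sorting and counting

Let $y$ be the reversed sequence $x_n\cdots x_1$, followed by a new symbol $\diamond$ and $3\tau$ copies of a second new symbol. Here $\tau=\lfloor c\log n\rfloor$ for a sufficiently small constant $c>0$. The packed form of $y$ is obtained by table lookup in time $O(n/\log n)$. The past of position $t$, read backward, starts at index $n+2-t$ of $y$.

Let $w_j$ be the substring of $y$ of length $3\tau-1$ that starts at $j$. Call it *periodic* if it has a period of at most $\tau/3$. Kempa and Kociumaka [9] construct the following deterministically in time $O(n/\log n)$:

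- a structure that returns the length of the longest common prefix of any two suffixes of $y$ in constant time;
- a set $Z$ of $O(n/\tau)$ indices, such that membership of $j$ in $Z$ depends only on the $2\tau$ symbols starting at $j$, and $Z\cap[j,j+\tau)$ is empty exactly when $w_j$ is periodic;
- the lexicographic ranks of the suffixes that start in $Z$.

**Lemma 4.** Any $m$ suffixes of $y$ that start at indices at most $n+1$ can be sorted, and their compact trie built, in time $O(m+n/\log n)$.

*Proof.* Let $j^+$ be the first element of $Z$ that is at least $j$. It exists because $w_{n+1}$ is not periodic. It is found in constant time from a bit vector for $Z$ and one stored successor per block. Give the suffix at $j$ the key $(w_j,d_j,\text{rank of }j^+)$, where $d_j$ is defined as follows.

If $w_j$ is not periodic, let $d_j=0$. In this case $w_j$ determines $j^+-j<\tau$. Suffixes with equal $w_j$ are therefore ordered by the rank of $j^+$.

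If $w_j$ is periodic, let $p$ be its least period, found by table lookup. Let $e\ge j+p$ be the first index with $y_e\ne y_{e-p}$. The window of length $3\tau-1$ ending at $e$ is not periodic, since a period $p'\le\tau/3$ would give $y_e=y_{e-p'}=y_{e-p'-p}=y_{e-p}$. All earlier windows from $j$ on are periodic. Hence $j^+=e-2\tau+1$, which also determines $e$ in constant time. Put

$$d_j=\begin{cases}e-j,&y_e<y_{e-p},\\ 2|y|-(e-j),&y_e>y_{e-p}.\end{cases}$$

Two suffixes with the same $w_j$ and different $d_j$ first differ where one of them breaks the period, and they are ordered by $d_j$. If $d_j$ is also equal, they agree up to the common offset $j^+-j$, and they are ordered by the rank of $j^+$.

The keys have $O(\log n)$ bits, so radix sorting takes time $O(m+\sqrt n)$. The compact trie is built in time $O(m)$ from the common prefix lengths of adjacent suffixes. ∎

**Lemma 5.** Let $1\le\ell\le\log n$. After $O(n/\ell)$ preprocessing, the root, and any child of an inspected node, can be inspected in time $O(\alpha^\ell\log n)$. For each symbol $a$, the inspection lists the positions of the node that emit $a$ as at most $\alpha^\ell$ array intervals, with constant-time access to each position.

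*Proof.* Use Lemma 4 to sort the suffixes of $y$ that start at $1,\ell+1,2\ell+1,\ldots$, up to index $n$. Let $\bar u$ be the reverse of $u$. The positions of $u$ that emit $a$ correspond to the occurrences of $a\bar u$ in $y$. Each occurrence extends to the left, by a unique string $w$ with $|w|<\ell$, to a prefix $wa\bar u$ of one of the sorted suffixes.

For every $a$ and every $w$ over $A$ with $|w|<\ell$, we store the interval of sorted suffixes that begin with $wa\bar u$. Passing from $u$ to $bu$ appends $b$ to each of these patterns, so each interval is refined by binary search on a single symbol. The intervals for the root are obtained in the same way, by extending the strings $wa$ one symbol at a time. ∎

### B. The procedure for a given $\ell$

Let $1\le\ell\le\log n$, and set

$$\eta=\varepsilon/6,\qquad\tilde g=(1-3\eta)g,\qquad g'=(1-6\eta)g,\qquad F=\alpha^{2\ell}g .$$

By (3) and (5), $\rho=\Theta(1/\ell)$. All inspections below use Lemma 5.

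1. Use Search to compute the exact estimate $T_0$ for the larger split cost $F$.
2. For each leaf $u$ of $T_0$, give each position $t$ of $u$ the rate $\min\{1,\rho(2-\log\hat p_u(x_t))\}$, rounded up to a power of $1/2$. The rates are stored once per leaf and symbol. Positions outside the leaves of $T_0$ take no part in the sampling.
3. For $i=1,\dots,\alpha+1$, perform the following *round*.
   - Draw a fresh sample with the current rates.
   - At every leaf of $T_{i-1}$, attach the smallest subtree $S$ that maximizes $\tilde G(S)-\tilde g\,\sigma(S)$. Call the result $T_i$.
   - Call a symbol $a$ *depleted* at a leaf $v$ of $T_i$ with $n_v>0$ if $\hat p_v(a)<\hat p_u(a)/2$, where $u$ is the leaf of $T_0$ above $v$. For each such pair, permanently raise to one the rates of the positions of $v$ that emit $a$.
4. Extend every leaf of $T_{\alpha+1}$ by $\ell$ full levels. Inspect all nodes of the extended tree. Using the recursion (2) within it, output the smallest minimizer of (1) among the context trees that it contains.

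Call a run *good* if, in every round, (7) holds for all the subtrees specified in Lemma 3. The rates of a round are fixed by the earlier rounds, so a run is good with probability at least $1-(\alpha+1)n^{-3}$.

**Lemma 6.** A good run outputs $\hat T_f$.

*Proof.* Call a node $v$ of $\hat T_f$ *large* if the subtree $S$ of $\hat T_f$ at $v$ has at least $\ell$ splits. Optimality of $\hat T_f$ gives $G(S)\ge g\sigma(S)$. If a large node $v$ is covered in round $i$, then (7) gives

$$\tilde G(S)\ge(1-2\eta)g\,\sigma(S)>\tilde g\,\sigma(S).$$

Such a node is not a leaf of $T_i$, since attaching $S$ would increase the quantity maximized in that round.

Suppose that some leaf of $T_{\alpha+1}$ is large. For $1\le i\le\alpha+1$, let $v_i$ be the leaf of $T_i$ on the path to it. Every $v_i$ is large, and hence is not covered in round $i$.

The rates of Step 2 already meet the covering condition at $v_i$ for every symbol that is not depleted there, because $1+\log2\le2$. So some symbol $a_i$ is depleted at $v_i$, and some position of $v_i$ that emits $a_i$ has rate less than one in round $i$. After that round, all positions of $v_i$ that emit $a_i$ have rate one.

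For $j>i$, the positions of $v_j$ belong to $v_i$, so $a_j\ne a_i$. This produces $\alpha+1$ distinct symbols, which is impossible. No leaf of $T_{\alpha+1}$ is therefore large, and the extended tree of Step 4 contains $\hat T_f$. ∎

**Lemma 7.** In a good run, each $T_i$ has $O(\alpha^{2\ell}K)$ nodes, and the rates of $O(\alpha^{2\ell}K\log n)$ positions are raised.

*Proof.* Let $T'=\hat T_{(1-\varepsilon)f}$, whose split cost is $g'$. Let $T\supseteq T_0$ have $k$ more splits than $T_0$. Optimality of $T_0$ and of $T'$ gives

$$E(T_0)+F\sigma(T_0)\le E(T')+F\sigma(T'),$$

$$E(T')+g'\sigma(T')\le E(T)+g'\big(\sigma(T_0)+k\big).$$

Adding these inequalities yields

$$E(T_0)-E(T)\le g'k+(F-g')\big(\sigma(T')-\sigma(T_0)\big).$$

The case $T=T_0$ shows that $\sigma(T_0)\le\sigma(T')$, so $T_0$ has at most $K$ leaves. In general we obtain

$$E(T_0)-E(T)\le g'k+FK. \tag{10}$$

Let $k_i=\sigma(T_i)-\sigma(T_0)$. Among the subtrees of $T_i$ at the leaves of $T_0$, consider those with at least $\ell$ splits, and let $k$ be their total number of splits. Then $k_i\le k+\ell K$.

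At least $k-k_{i-1}$ of these splits were added in round $i$. Every subtree $S$ attached in that round has $\tilde G(S)\ge\tilde g\,\sigma(S)$, and sampled gains are additive and nonnegative. The subtrees under consideration thus have total sampled gain at least $\tilde g(k-k_{i-1})$. Their roots are covered, so (7) and (10) give

$$\tilde g\,(k-k_{i-1})\le(1+\eta)(g'k+FK)+\eta gk\le(1-4\eta)gk+2FK .$$

It follows that $k_i\le(k_{i-1}+2\alpha^{2\ell}K)/\eta+\ell K$. Since $k_0=0$ and the number of rounds is constant, $k_i=O(\alpha^{2\ell}K)$.

Now let $a$ be depleted at a leaf $v$ of $T_i$ below the leaf $u$ of $T_0$. Then

$$\psi\big(n_v(a),\,n_v\hat p_u(a)\big)\ge n_v(a)\,\varphi(\log2)\ge n_v(a)/4 .$$

Apply (8) at the leaves of $T_0$. The number of rates raised in round $i$ is at most $4(E(T_0)-E(T_i))$. By (10) and (3), this is $O(\alpha^{2\ell}K\log n)$. ∎

**Lemma 8.** With probability $1-O(n^{-3})$, the procedure outputs $\hat T_f$ in time

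$$O\big(n/\ell+\alpha^{4\ell}K\log n\big). \tag{11}$$

*Proof.* By Lemma 6, only the time of a good run has to be bounded. Step 1 makes $O(1+n/F)$ inspections. With the preprocessing, it takes time $O(n/\ell+n\alpha^{-\ell}+\alpha^\ell\log n)$, which is within (11).

To draw a sample, we first apply the rates of Step 2, skipping through the intervals of Lemma 5 by geometric gaps. The expected number of positions obtained is at most $2\rho(2n+E(T_0))=O(n/\ell)$. By a Chernoff bound, their number is $O(n/\ell)$ except with probability $n^{-3}$. We then add, with weight one, all positions whose rates have been raised, and we delete other copies of them after sorting.

Lemma 4 gives the compact trie of the sampled pasts. On this trie we evaluate (2) from the bottom up, with $\tilde E$ and $\tilde g$ in place of $E$ and $g$; call the result $\tilde V$. A node inside an edge, at distance $j$ above its lower end $w$, has value $\min\{\tilde E(w),\,j\tilde g+\tilde V(w)\}$. Nodes that contain $\diamond$ hold a single position and have value zero. The evaluation therefore takes time linear in the sample size, and $T_i$ is then generated from the root in constant time per node.

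The depleted symbols are found by inspecting $T_i$. By Lemma 7, a whole round takes time $O(n/\ell+\alpha^{3\ell}K\log n)$. Finally, Step 4 inspects $O(\alpha^{3\ell}K)$ nodes, each in time $O(\alpha^\ell\log n)$. ∎

### C. Proof of Theorem 2

Run the procedure for the powers of two $\ell$ in $[\sqrt{\log n},\log n]$, in decreasing order. Abandon a run after $Dn/\ell$ steps, where $D$ is twice the constant in (11). Return the output of the first run that finishes. If none finishes, use Theorem 1(a).

There are $O(\log\log n)$ values of $\ell$. With probability at least $1-1/n$, the conclusion of Lemma 8 holds for all the runs, each imagined as continued to its end. On this event the output is $\hat T_f$. Moreover, by (11), a run finishes whenever

$$\ell\le\ell^*=\frac{\log\big(n/(K\log^2n)\big)}{4\log\alpha}.$$

The time limits form a geometric series. If $\ell^*\ge2\sqrt{\log n}$, the algorithm stops no later than at the value of $\ell$ in $(\ell^*/2,\ell^*]$. Its total time is then $O(n/\ell^*)=O(n/\log(n/K))$. Otherwise $\log(n/K)=O(\sqrt{\log n})$, and the total time, including the deterministic algorithm, is $O(n/\sqrt{\log n})$. Both cases give (4). ∎

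## VII. RANDOM INPUTS AND THE LOWER BOUND

*Proof of Theorem 3.* Let $P$ be the law of $x$, and let its tree have $k^*\le n^{1-\delta}$ leaves. Put $f'=(1-\varepsilon)f$ and $c'=(1-\varepsilon)c_1$. If $\hat T_{f'}$ is a tree $T$ with $k$ leaves, comparison with the generating tree gives

$$P(x)\le\hat P_T(x)\,e^{-f'(k-k^*)}.$$

There are at most $4^k$ such trees, each with fewer than $2k$ nodes. Sequences with the same state and symbol counts share a maximum likelihood model. Hence $\sum_x\hat P_T(x)$ is at most the number of count arrays, which is at most $\binom{n+2\alpha k}{2\alpha k}$. Thus

$$\Pr\{K=k\}\le4^k\big(e(1+n/k)\big)^{2\alpha k}\,e^{-f'(k-k^*)} .$$

Let $\gamma=\min\{1/2,\,c'/(8\alpha)\}$. For $k\ge\max\{2n^{1-\delta},n^{1-\gamma}\}$, the logarithm of the right side is at most $k\,(O(1)-\frac{c'}4\log n)\le-k$. Summing over these $k$ shows that $K<\max\{2n^{1-\delta},n^{1-\gamma}\}$ with probability at least $1-1/n$. Theorem 2 completes the proof. ∎

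*Proof of Theorem 4.* Let $a\ne b$ be symbols, and let $m=\lceil(\alpha-1)c_2\rceil+2$. The estimate for $a^n$ is the root alone. For each of the $L=\Theta(n/\log n)$ full input words, form a sequence by replacing $m$ consecutive symbols of $a^n$ inside that word by $b$.

Each of these sequences has $E(\lambda)=m\log n+O(1)$ and $E(a)+E(b)\le\log n+O(1)$. Splitting the root gains more than $g$, so its estimate is not the root alone. Also, $\hat T_{(1-\varepsilon)f}$ has at most $E(\lambda)/((1-\varepsilon)g)=O(1)$ splits. Choose $K_0$ to bound $K$ on all these sequences.

On input $a^n$, one of the $L$ words is read in the first $t$ steps with probability at most $t/L$. On the sequence modified in that word, the algorithm outputs the root alone with probability at least $2/3-t/L$. This probability cannot exceed $1/3$, so $t\ge L/3$. ∎
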